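\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{Nie}{Nie's inequality}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\diag}{\operatorname{diag}}

\title{Limits of matrix anti-concentration for jointly Gaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nie derived a polynomial lower bound on the minimum singular value of an $m\times m$ matrix with jointly Gaussian entries from a global small-ball condition and a bound $s$ on the norm. We show that his bound cannot be improved to order $1/m$. For every
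$$\theta<\frac{\sqrt5}{2}=1.118\ldots$$
and all large $m$, we construct a real symmetric Gaussian matrix with mean $I$ and norm $m^{O_\theta(1)}$ whose minimum singular value is at most $m^{-\theta}$ with high probability. It satisfies the self-adjoint version of the small-ball condition at a constant scale. A second construction rules out bounds of order $m^{-1}s^{-A}$ for every fixed $A$. In contrast, a norm-free bound of order $1/m$ does hold if the condition is imposed on the centered part of the matrix.

The examples come from a general method for turning sum-of-squares identities of arbitrary signature into Gaussian matrices with identity mean. By the same method, any norm-free bound for such matrices with exponent below $3/2$ implies a superlinear lower bound in Hurwitz's problem over $\C$.
\end{abstract}

\section{Introduction}

This paper asks how close to singular a Gaussian matrix can be when its entries are arbitrarily correlated but none of its quadratic forms is typically small. We write $\sigma_1(M)=\|M\|$ and $\sigma_m(M)$ for the largest and smallest singular values of an $m\times m$ matrix $M$, and $|x|$ for the Euclidean norm of a vector. Jointly Gaussian random variables may be degenerate and need not be centered.

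\subsection{Minimum singular value under a global small-ball condition}

For independent standard normal entries, $\sigma_m(M)$ has order $m^{-1/2}$, as shown by Edelman \cite{Edelman}. Sankar, Spielman and Teng \cite{SST} showed that the lower bound survives any deterministic shift. Aizenman, Peled, Schenker, Shamis and Sodin \cite{APSSS} proved the analogue for the Gaussian orthogonal and unitary ensembles. Nie \cite{Nie}, on the way to a faster algorithm for sparse linear systems, replaced all independence assumptions by a lower bound on the following quantity.

\begin{definition}\cite{Nie}
Let $T$ be one of the types real, complex, real symmetric and self-adjoint. Let $S_{m,T}$ consist of the pairs $(x,y)$ of unit vectors in $\C^m$, required to be real for the two real types and equal for the last two types. The global small-ball probability of a random matrix $M$ is
$$P_{\alpha,T}(M):=\inf_{(x,y)\in S_{m,T}}\Pb\left(|x^*My|>\alpha\right).$$
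\end{definition}

\begin{Nie}\cite[Theorem 1.6]{Nie}
If an $m\times m$ matrix $M$ of type $T$ has jointly Gaussian entries, $P_{\alpha,T}(M)\ge\frac12$ and $\Pb(\sigma_1(M)>s)\le\frac18$ with $s>0$, then
$$\Pb\left(\sigma_m(M)\le\frac{\varepsilon^2\alpha^2}{m^3s}\right)\le c\,\varepsilon$$
for all $\varepsilon\ge0$, where $c$ is an absolute constant.
\end{Nie}

The exponent $3$ cannot be lowered below $1$. Indeed, if $g$ is standard normal, then
\begin{equation}\label{eq-diagonal}
M=gI+\diag\left(\tfrac1m,\tfrac2m,\ldots,\tfrac mm\right)
\end{equation}
satisfies the hypotheses for the real symmetric type with constant $\alpha$ and $s$, and $\Pb(\sigma_m(M)\le\varepsilon/m)=\Omega(\varepsilon)$ for $0<\varepsilon\le1$. We know of no earlier example that goes below order $1/m$, and one might expect this order to be the truth. We show that it is not.

All our examples are real symmetric with $\E(M)=I$. In that case $x^*Mx$ is a real Gaussian variable with mean $1$ for every unit vector $x\in\C^m$. Therefore
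\begin{equation}\label{eq-smallball}
P_{\alpha,T}(M)\ge\tfrac12\quad\text{for $0\le\alpha<1$ and $T$ real symmetric or self-adjoint,}
\end{equation}
whatever the covariance is. Our main result is the following.

\begin{theorem}\label{main-1}
For every $\theta<\frac{\sqrt5}{2}$ there is a constant $c_\theta$ with the following property. For all sufficiently large $m$, there is an $m\times m$ real symmetric matrix $M$ with jointly Gaussian entries such that $\E(M)=I$, $\E(\sigma_1(M))\le m^{c_\theta}$ and
$$\Pb\left(\sigma_m(M)\le m^{-\theta}\right)\ge1-\frac1m.$$
\end{theorem}

So a norm-free version of Nie's inequality must have exponent at least $\sqrt5/2$, even when restricted to matrices of polynomially bounded norm. The inequality itself contains the factor $1/s$, and the norm in Theorem \ref{main-1} may be large. Our second result shows that no fixed power of $s$ restores the exponent $1$.

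\begin{theorem}\label{main-2}
For every $A\ge0$ there is $\delta>0$ with the following property. For all sufficiently large $m$, there are a number $s\in[1,m]$ and an $m\times m$ real symmetric matrix $M$ with jointly Gaussian entries such that $\E(M)=I$, $\Pb(\sigma_1(M)>s)\le\frac18$ and
$$\Pb\left(\sigma_m(M)\le\frac{1}{m^{1+\delta}s^{A}}\right)\ge1-\frac1m.$$
\end{theorem}

By (\ref{eq-smallball}), both theorems limit Nie's inequality for the real symmetric and self-adjoint types. We make no such claim for the other two types, where the small-ball condition is stronger.

\subsection{The role of the mean}

The global small-ball condition can be met either through the mean of $x^*My$ or through its variance. If the variance alone suffices, then nothing worse than (\ref{eq-diagonal}) occurs.

\begin{theorem}\label{main-3}
There is an absolute constant $c_{1.4}$ with the following property. Let $M$ be an $m\times m$ matrix of type $T$ with jointly Gaussian entries, and let $\alpha>0$. If
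$$\E\left(|x^*(M-\E(M))y|^2\right)\ge\alpha^2\quad\text{for all }(x,y)\in S_{m,T},$$
then $\Pb\left(\sigma_m(M)\le\varepsilon\alpha/m\right)\le c_{1.4}\,\varepsilon$ for all $\varepsilon>0$.
\end{theorem}

The hypothesis holds whenever $P_{\sqrt2\alpha,T}(M-\E(M))\ge\frac12$. The proof follows Nie's idea of tracking an expected log-determinant, combined with a complex form of the rotation argument that Kane \cite{Kane} used for Gaussian surface area. Thus, for symmetric matrices, the optimal norm-free exponent is $1$ when the small-ball condition is imposed on $M-\E(M)$, and at least $\sqrt5/2$ when it is imposed on $M$.

Theorem \ref{main-1} can also be read as the failure of a Wegner estimate. Let $X=\sum_i g_iA_i$ be a centered symmetric Gaussian matrix. If the $A_i$ commute, then the mean empirical spectral distribution of $X$ is a mixture of centered normal laws, and its density at $1$ is at most $(2\pi e)^{-1/2}$. For $X=I-M$ with $M$ as in Theorem \ref{main-1}, the average density on $[1-m^{-\theta},1+m^{-\theta}]$ is at least $m^{\theta-1}/4$.

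\subsection{Gaussian matrices from sum-of-squares identities}

Hurwitz's problem asks for the least $r$ such that
\begin{equation}\label{eq-hurwitz}
(x_1^2+\cdots+x_n^2)(y_1^2+\cdots+y_k^2)=f_1^2+\cdots+f_r^2
\end{equation}
with bilinear forms $f_j(x,y)$. We use a real matrix version with no positivity requirement.

\begin{definition}
An $(n,k,r)$-identity of height $b$ consists of matrices $Y_1,\ldots,Y_n\in\R^{k\times r}$ and $Z_1,\ldots,Z_n\in\R^{r\times k}$, each of norm at most $b$, such that
$$\Big(\sum_{i=1}^n x_iY_i\Big)\Big(\sum_{i=1}^n x_iZ_i\Big)=|x|^2I_k\quad\text{for all }x\in\R^n.$$
\end{definition}

Necessarily $r\ge k$ and $b\ge1$. Both of our constructions rest on the next theorem.

\begin{theorem}\label{transfer}
There is an absolute constant $c_{1.6}$ with the following property. Suppose that an $(n,k,r)$-identity of height $b$ exists with $n\ge36$. Let $p,u,m$ be positive integers with
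$$m\ge uk\left(\frac{c_{1.6}\,r\log n}{k}\right)^p.$$
Then there is an $m\times m$ real symmetric matrix $M$ with jointly Gaussian entries and $\E(M)=I$ such that
$$\Pb\left(\sigma_m(M)\le\frac{1}{k\sqrt n}\right)\ge1-e^{-u}
\quad\text{and}\quad
\E(\sigma_1(M))\le c_{1.6}\,pu\,\big(b\log(nr)\big)^{10}\,n^{\frac1{2p}}.$$
\end{theorem}

The idea is that an identity computes $k$ copies of $|g|^2/n=1+O(n^{-1/2})$, for a standard Gaussian vector $g$, inside a matrix of order about $r$. This places $k$ eigenvalues in a window of width $O(n^{-1/2})$. The difficulty is that the obvious symmetric linearization has an indefinite mean and violates the small-ball condition. We therefore let a scalar Gaussian variable carry the signs, and remove its fluctuations by a rational approximation of the square root. The identity mean then enters as an error term. A recursion of depth $p$ cancels this error while keeping the norm small.

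Theorem \ref{transfer} beats order $1/m$ once $r$ is well below $k\sqrt n$. For $k=n$, Hrube\v s \cite{Hrubes} constructed complex formulas (\ref{eq-hurwitz}) with $r=O(n^{1.62})$, which is not enough for this purpose. A recent preprint \cite[Theorem 35]{Ring} also treats the case $k=n$. It writes the relevant tensor as a sum, factors each term across the cheaper of two cuts, and estimates the cost by partition numbers. Section 3 uses the same scheme, and we claim no new bound for that case. We need unbalanced identities of controlled height, so we construct them in full. Those behind Theorem \ref{main-1} have $k=n^2$ and $r\le n^{\sqrt5+\varepsilon}$.

We do not prove that $\sqrt5/2$ is the optimal exponent. The following consequence of Theorem \ref{transfer} shows what a matching norm-free bound would entail.

\begin{corollary}\label{barrier}
Let $c>0$ and $0<\theta<\frac32$. Suppose that $\Pb(\sigma_m(M)\le cm^{-\theta})\le\frac12$ for all $m$ and all $m\times m$ real symmetric matrices $M$ with jointly Gaussian entries and mean $I$. Then every formula (\ref{eq-hurwitz}) over $\C$ with $k=n$ has $r=\Omega\left(n^{3/(2\theta)}/\log n\right)$.
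\end{corollary}

Hrube\v s, Wigderson and Yehudayoff \cite{HWY} proved that a bound $r=\Omega(n^{1+\varepsilon})$ for these formulas implies that noncommutative arithmetic circuits for the permanent have exponential size. Hence so does any norm-free version of Nie's inequality with exponent below $3/2$.

\section{Proof of Theorem \ref{transfer}}

Fix an $(n,k,r)$-identity of height $b$ with $n\ge36$. In this section $C$ denotes absolute constants, and every symmetric matrix $N$ is partitioned so that $N_{11}$ is its leading $k\times k$ block. If $N_{22}$ is invertible, we write
$$S(N):=N_{11}-N_{12}N_{22}^{-1}N_{21},$$
with $S(N)=N$ when $N$ has order $k$. Since $N$ maps $(v,-N_{22}^{-1}N_{21}v)$ to $(S(N)v,0)$, the minimum singular value of $N$ satisfies
\begin{equation}\label{eq-schur}
\sigma_{\min}(N)\le\sigma_k(S(N)).
\end{equation}

We first build a centered Gaussian matrix whose Schur complement is close to the identity with constant probability.

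\begin{lemma}\label{lemma-pencil}
There are an integer $2\le K\le C(r/k)\log n$, a number $1\le\Lambda\le C(b\log(nr))^2$ and a centered real symmetric Gaussian matrix $L$ of order $(K+1)k$ such that $\E\|L\|\le\Lambda$ and, on an event $\mathcal E$ of probability at least $\frac1{16}$,
$$\|L\|\le\Lambda,\qquad\|L_{22}^{-1}\|\le\Lambda,\qquad\|S(L)-I_k\|\le\frac4{\sqrt n}.$$
\end{lemma}

\begin{proof}
After padding with zeros, which at most doubles $r$, we may assume that $k$ divides $r$. Let $g_1,\ldots,g_n,h$ be independent standard normal variables. Put $q=\frac1n\sum_i g_i^2$, $Y=n^{-1/2}\sum_i g_iY_i$, $Z=n^{-1/2}\sum_i g_iZ_i$ and
$$B=\frac12\begin{pmatrix}Z+Y^T\\Z-Y^T\end{pmatrix},\qquad J=\begin{pmatrix}I_r&0\\0&-I_r\end{pmatrix}.$$
Then $B^TJB=\frac12(YZ+Z^TY^T)=qI_k$.

For $d_1\times d_2$ matrices $B_i$, \cite[Theorem 4.1.1]{Tropp} gives $\E\|\sum_i g_iB_i\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max\{\|\sum_iB_iB_i^T\|,\|\sum_iB_i^TB_i\|\}$. Each coefficient of $B$ has norm at most $b/\sqrt n$, so
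$$\E\|B\|\le\beta:=b\sqrt{2\log(3r)}.$$
Let $\mathcal E$ be the event
$$1\le h\le2,\qquad|q-1|\le\frac3{\sqrt n},\qquad\|B\|\le4\beta.$$
By the inequalities of Chebyshev and Markov, $\Pb(\mathcal E)\ge\frac18\left(1-\frac29-\frac14\right)\ge\frac1{16}$. On $\mathcal E$ we have $\frac12\le q\le\frac32$.

Let $D=\lceil\log_2n\rceil$. For $j=1,\ldots,D$, put $\phi_j=\frac{(2j-1)\pi}{4D}$, $c_j=\cos\phi_j$ and $s_j=\sin\phi_j\ge\frac1{2D}$. Define
$$N_j=\begin{pmatrix}hc_j^2I_k&s_jB^T\\s_jB&-hJ\end{pmatrix},\qquad
F_j=\begin{pmatrix}\dfrac{hc_j}{s_j\sqrt D}I_k&0_{k\times2r}\end{pmatrix},$$
and let $L$ be the symmetric matrix with
$$L_{11}=\frac1D\sum_{j=1}^D\frac{h}{s_j^2}I_k,\qquad L_{12}=(F_1\ \cdots\ F_D),\qquad L_{22}=N_1\oplus\cdots\oplus N_D.$$
It is linear in $(g,h)$, and $K=D(1+2r/k)$. We always have $\|L\|\le7D^2|h|+\|B\|$.

Assume that $\mathcal E$ occurs. Then $S(N_j)=a_jI_k$, where
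$$a_j=hc_j^2+\frac qhs_j^2\ge\frac14.$$
Thus $N_j=R_j^T\diag(a_jI_k,-hJ)R_j$, where $R_j$ is block unitriangular and its off-diagonal block has norm at most $\|B\|$. It follows that $\|L_{22}^{-1}\|\le4(1+4\beta)^2$. All the required norm bounds therefore hold for some $\Lambda\le C(b\log(nr))^2$.

Next, $S(L)=fI_k$, where
$$f=\frac1D\sum_{j=1}^D\left(\frac h{s_j^2}-\frac{h^2c_j^2}{s_j^2a_j}\right)=\frac1D\sum_{j=1}^D\frac{hq}{h^2c_j^2+qs_j^2}.$$
Put $\zeta=\frac{\sqrt q-h}{\sqrt q+h}$, so that $|\zeta|\le\frac12$. The expansion of the Poisson kernel gives
$$\frac{h\sqrt q}{h^2\cos^2\phi+q\sin^2\phi}=\frac{1-\zeta^2}{1-2\zeta\cos2\phi+\zeta^2}=1+2\sum_{l\ge1}\zeta^l\cos2l\phi.$$
Since $\sum_j\cos2l\phi_j=0$ for $0<l<2D$, we obtain $|f/\sqrt q-1|\le4^{1-D}\le4n^{-2}$. Hence
$$|f-1|\le|\sqrt q-1|+8n^{-2}\le\frac4{\sqrt n}.\qedhere$$
\end{proof}

The matrix $L-(I_k\oplus0)$ has a small Schur complement on $\mathcal E$, but we must subtract the whole identity. We compensate on the remaining coordinates by attaching further copies of the construction to them.

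\begin{lemma}\label{lemma-recursion}
For every integer $p\ge1$ there is a real symmetric matrix $X_p$ of order at most $2kK^p$, depending linearly on $L$, such that $\E\|X_p\|\le8p\Lambda^5n^{1/(2p)}$ and, on $\mathcal E$, the matrix $S(X_p-I)$ is defined and has norm at most $9/\sqrt n$.
\end{lemma}

\begin{proof}
Define $H>1$ by $H^2=8\Lambda^4n^{1/(2p)}$, and let $\eta=\frac12n^{-1/(2p)}$. Let $X_0$ be the $k\times k$ zero matrix. Given $X_i$, let $X_i'$ be the direct sum of $K$ identical copies of $X_i$, reordered so that the leading $k$ coordinates of all the copies come first. Set
$$X_{i+1}=\begin{pmatrix}L_{11}&HL_{12}&0\\HL_{21}&H^2L_{22}&0\\0&0&0\end{pmatrix}+\begin{pmatrix}0_{k\times k}&0\\0&X_i'\end{pmatrix}.$$
The order of $X_p$ is $k(1+K+\cdots+K^p)\le2kK^p$. Also $\|X_{i+1}\|\le H^2\|L\|+\|X_i\|$, which gives the bound on $\E\|X_p\|$.

We show by induction that, on $\mathcal E$, the matrix $S_i=S(X_i-I)$ is defined and
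\begin{equation}\label{eq-induction}
\|S_i\|\le\frac8{\sqrt n}+\eta^i.
\end{equation}
This holds for $S_0=-I_k$. Assume it for $i$, so that $\|S_i\|\le3$. Eliminating from $X_{i+1}-I$ the non-leading coordinates of the $K$ copies leaves
$$\begin{pmatrix}L_{11}-I_k&HL_{12}\\HL_{21}&H^2(L_{22}+E)\end{pmatrix},\qquad E=H^{-2}S_i^{\oplus K}.$$
Since $\Lambda\|E\|\le\frac12$, the matrix $L_{22}+E$ is invertible and $\|(L_{22}+E)^{-1}-L_{22}^{-1}\|\le2\Lambda^2\|E\|$. Thus $S_{i+1}=L_{11}-I_k-L_{12}(L_{22}+E)^{-1}L_{21}$ is defined, and
$$\|S_{i+1}\|\le\|S(L)-I_k\|+2\Lambda^4H^{-2}\|S_i\|\le\frac4{\sqrt n}+\eta\|S_i\|\le\frac8{\sqrt n}+\eta^{i+1}.$$
This proves (\ref{eq-induction}). Finally, $\eta^p\le n^{-1/2}$.
\end{proof}

It remains to spread out the $k$ eigenvalues of the Schur complement. We use the estimates of Wegner and Minami \cite{Minami} in the form given in \cite[(1.4) and (2.4)]{CGK}. Let $A$ be any deterministic self-adjoint $k\times k$ matrix, and let $\Gamma$ be diagonal with independent entries whose densities are at most $\rho$. Then the number $\mathcal N$ of eigenvalues of $A+\Gamma$ in a fixed interval of length $w$ satisfies
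\begin{equation}\label{eq-minami}
\E(\mathcal N)\le\rho wk,\qquad\E(\mathcal N(\mathcal N-1))\le(\rho wk)^2.
\end{equation}

\begin{lemma}\label{lemma-spread}
There is an absolute constant $c_{2.3}>0$ with the following property. Let $A$ be a real symmetric $k\times k$ matrix with $\|A\|\le9$, let $\gamma_0,\ldots,\gamma_k$ be independent standard normal variables, and let $\Gamma=\diag(\gamma_1,\ldots,\gamma_k)$. Then
$$\Pb\left(\sigma_k(A+\Gamma-\gamma_0I_k)\le\frac1k\right)\ge c_{2.3}.$$
\end{lemma}

\begin{proof}
Let $\mathcal N$ count the eigenvalues of $A+\Gamma$ within $1/k$ of $\gamma_0$. Conditioning on $\gamma_0$ and using (\ref{eq-minami}) gives $\E(\mathcal N^2)\le2$. Since $\E\,\mathrm{Tr}\left((A+\Gamma)^2\right)\le82k$, the expected number of eigenvalues of $A+\Gamma$ in $[-13,13]$ is at least $k/2$. Conditionally on $\Gamma$, each of these lies within $1/k$ of $\gamma_0$ with probability at least $2\varphi(14)/k$, where $\varphi$ is the standard normal density. Hence $\E(\mathcal N)\ge\varphi(14)$. By the Cauchy--Schwarz inequality, $\Pb(\mathcal N\ge1)\ge\varphi(14)^2/2$.
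\end{proof}

\begin{proof}[Proof of Theorem \ref{transfer}]
Take $\gamma_0,\ldots,\gamma_k$ independent of $(g,h)$, and set
$$X=X_p+\left(n^{-1/2}(\Gamma-\gamma_0I_k)\oplus0\right).$$
This is a centered real symmetric Gaussian matrix with $\E\|X\|\le Cp(b\log(nr))^{10}n^{1/(2p)}$. On $\mathcal E$,
$$S(X-I)=n^{-1/2}\left(\sqrt n\,S(X_p-I)+\Gamma-\gamma_0I_k\right).$$
By Lemma \ref{lemma-recursion}, Lemma \ref{lemma-spread} and (\ref{eq-schur}), we have $\sigma_{\min}(I-X)\le1/(k\sqrt n)$ with probability at least $c_{2.3}/16$.

Let $M$ be the direct sum of $\lceil16u/c_{2.3}\rceil$ independent copies of $I-X$, padded by an identity block to order $m$. If $c_{1.6}$ is large enough, the assumption on $m$ leaves room for these copies. The probability bound follows from independence, and the norm bound follows by adding the norms of the blocks.
\end{proof}

\begin{proof}[Proof of Corollary \ref{barrier}]
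Given (\ref{eq-hurwitz}) with $k=n\ge36$, let $Z(x)$ be the real $2r\times n$ matrix such that, for real $x,y$, the vector $Z(x)y$ lists the real parts and then the imaginary parts of the $f_j(x,y)$. Taking real parts in (\ref{eq-hurwitz}) gives $Z(x)^T\diag(I_r,-I_r)Z(x)=|x|^2I_n$. This is an $(n,n,2r)$-identity of some height. Theorem \ref{transfer} with $p=u=1$ gives a matrix of order $m=O(r\log n)$ with $\Pb(\sigma_m(M)\le n^{-3/2})>\frac12$. Hence $cm^{-\theta}<n^{-3/2}$, which is the claim.
\end{proof}

\section{Proofs of Theorem \ref{main-1} and Theorem \ref{main-2}}

\subsection{A telescoping construction of identities}

An \emph{array} is a family $R=(R_{ij})_{1\le i,j\le n}$ of real $k\times k$ matrices. Let $\Delta$ be the array $\Delta_{ij}=\delta_{ij}I_k$. A \emph{direct factorization} of $R$ is a representation $R_{ij}=Y_iZ_j$, and a \emph{crossed factorization} is a representation $R_{ij}=Y_jZ_i$. Its \emph{width} is the inner dimension of these products. It has \emph{height} $b$ if all the factors have norm at most $b$. Both kinds of factorization give
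\begin{equation}\label{eq-factor}
\sum_{i,j}x_ix_jR_{ij}=\Big(\sum_ix_iY_i\Big)\Big(\sum_ix_iZ_i\Big).
\end{equation}

\begin{lemma}\label{lemma-telescope}
Let $0=P^0,P^1,\ldots,P^L=\Delta$ be arrays. Suppose that each $P^l$ has a direct factorization of width $\rho_l$ and each $\Delta-P^l$ has a crossed factorization of width $\rho_l'$, all of height $b$. Suppose that $\rho>0$ satisfies
$$(\rho_{l-1}+\rho_l)(\rho'_{l-1}+\rho'_l)\le\rho^2\qquad(1\le l\le L).$$
Then for every integer $\ell\ge1$ there is an $(n^\ell,k^\ell,r)$-identity of height $(\sqrt{2L}\,b)^\ell$ with $r\le(L\rho)^\ell$.
\end{lemma}

\begin{proof}
The arrays
$$R^l=P^l-P^{l-1}=(\Delta-P^{l-1})-(\Delta-P^l)$$
sum to $\Delta$. By concatenating factors, each $R^l$ has a direct and a crossed factorization of height $\sqrt2\,b$ whose widths have product at most $\rho^2$.

Define tensor products of arrays by $(R\otimes R')_{(i,i'),(j,j')}=R_{ij}\otimes R'_{i'j'}$. Factorizations of the same kind can be tensored, and then widths and heights multiply. Hence each of the $L^\ell$ terms in
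$$\Delta^{\otimes\ell}=\sum_{l_1,\ldots,l_\ell}R^{l_1}\otimes\cdots\otimes R^{l_\ell}$$
has two factorizations of height $(\sqrt2\,b)^\ell$ whose widths have product at most $\rho^{2\ell}$. For each term choose the one of smaller width, which is at most $\rho^\ell$. Now apply (\ref{eq-factor}) and concatenate the factors of all the terms. The concatenation multiplies the height by at most $L^{\ell/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{main-2}}

Let $N=2^v$ with $v\ge2$, and let $k_0=N!$. On the exterior algebra of $\R^N$, let $a_i$ be exterior multiplication by the $i$-th basis vector. Then $\|a_i\|\le1$ and
$$a_i^Ta_j+a_ja_i^T=\delta_{ij}I.$$
For each $0\le d\le N$, identify $\R^{k_0}$ isometrically with a direct sum of copies of $\wedge^d\R^N$, and let $P(d)_{ij}$ act as $a_i^Ta_j$ on each copy. The array $P(d)$ factors directly through copies of $\wedge^{d+1}\R^N$, and $\Delta-P(d)$ has a crossed factorization through copies of $\wedge^{d-1}\R^N$. Both have height $1$, and their widths are
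$$k_0\frac{N-d}{d+1}\qquad\text{and}\qquad k_0\frac d{N-d+1}.$$
Moreover, $P(N)=0$ and $P(0)=\Delta$.

Let $d_0>\cdots>d_{2v}$ be the sequence
$$N,\ N-1,\ N-2,\ N-4,\ \ldots,\ \tfrac N2,\ \tfrac N4,\ \ldots,\ 2,\ 1,\ 0,$$
and put $P^l=P(d_l)$. We have $d_{l-1}\le2(d_l+1)$ and $N-d_l\le2(N-d_{l-1}+1)$. Since $\rho_l$ increases and $\rho_l'$ decreases with $l$,
$$(\rho_{l-1}+\rho_l)(\rho'_{l-1}+\rho'_l)\le4k_0^2\,\frac{N-d_l}{d_l+1}\cdot\frac{d_{l-1}}{N-d_{l-1}+1}\le16k_0^2.$$
For each $\ell\ge1$, Lemma \ref{lemma-telescope} therefore gives an $(n,k,r)$-identity of height $b$ with
$$n=N^\ell,\qquad k=k_0^\ell,\qquad r\le(8v)^\ell k,\qquad b\le(8v)^\ell.$$

We may assume that $A$ is a positive integer. Let $p=4A$ and $\eta=\frac1{112A}$, and fix $v$ so large that $8v\le N^\eta$. Then $r\le n^\eta k$ and $b\le n^\eta$. For large $m$, take the largest $\ell$ with
$$kn^{p\eta}\le\frac m{(\log m)^{p+2}}.$$
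Then $\log n=\Theta(\log m)$ and $m\le kn^{p\eta+o(1)}$, with implied constants depending on $A$. Theorem \ref{transfer} applies with $u=\lceil\log m\rceil$. It gives a matrix $M$ with $\sigma_m(M)\le1/(k\sqrt n)$ with probability at least $1-1/m$.

Put $s=8\,\E(\sigma_1(M))$. Then $\Pb(\sigma_1(M)>s)\le\frac18$ and $1\le s\le n^{10\eta+1/(2p)+o(1)}\le m$. Consequently,
$$\frac{ms^A}{k\sqrt n}\le n^{p\eta+10A\eta+\frac A{2p}-\frac12+o(1)}=n^{-\frac14+o(1)}.$$
For large $m$ this is at most $m^{-\delta}$, where $\delta>0$ depends only on $A$. This proves Theorem \ref{main-2}.

\subsection{Two filtrations of a space of invariants}

To reach the exponent $\sqrt5/2$ we replace single exterior powers by tensor products of them. Fix $t\ge2$ and let $G=\mathrm{SL}_t(\R)$. A \emph{module} is a finite-dimensional real polynomial representation of $G$. We regard weights as the orthogonal projections of vectors of $\mathbb Z^t$ onto the hyperplane of coordinate sum zero. A weight is dominant if its coordinates are non-increasing.

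We use the following standard facts; see \cite{FH}. Every module is a direct sum of irreducible modules $V_\nu$, indexed by their highest weights, and these remain irreducible over $\C$. The dual of $V_\nu$ is $V_{\nu^*}$, where $\nu^*=-(\nu_t,\ldots,\nu_1)$. Every weight of $V_\nu$ has norm at most $|\nu|$. For $1\le d<t$, the weights of $\wedge^d:=\wedge^d\R^t$ are the permutations of its highest weight $\omega_d$, each with multiplicity one. Pieri's rule states that
$$V_\nu\otimes\wedge^d\cong\bigoplus_uV_{\nu+u},$$
where $u$ ranges over the weights of $\wedge^d$ for which $\nu+u$ is dominant.

A dominant weight $\lambda$ is a sum $\omega_{d_1}+\cdots+\omega_{d_{c(\lambda)}}$ of $c(\lambda):=\lambda_1-\lambda_t$ terms, uniquely up to order. Put
$$U_\lambda:=\wedge^{d_1}\otimes\cdots\otimes\wedge^{d_{c(\lambda)}}.$$
This module contains $V_\lambda$, and its dual is $U_{\lambda^*}$. All its weights have norm at most $|\lambda|$, as one sees by expanding the squared norm and using the rearrangement inequality.

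For a module $A$ and $x\in\R$, let $A_{\le x}$ be the sum of its irreducible submodules $V_\nu$ with $|\nu|^2\le x$. Let $\cI$ be the space of $G$-invariant vectors in a tensor product of modules, and let $F$ be the product of some of the factors. We write $\cI_F(x)$ for the space of invariants that lie in the tensor product of $F_{\le x}$ with the remaining factors. If $F'$ is the product of the remaining factors, then Schur's lemma and $|\nu^*|=|\nu|$ give
\begin{equation}\label{eq-complement}
\cI_F(x)=\cI_{F'}(x).
\end{equation}

The next lemma is modeled on the inequality between the diagonals and the sides of a quadrilateral in a CAT(0) space. The description of invariants by polygons in affine buildings, which suggests it, is developed by Fontaine, Kamnitzer and Kuperberg \cite{FKK}. The counting step below is a form of van Leeuwen's local rule \cite{vL}; see also \cite{Akhmejanov}. Our proof does not depend on these works.

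\begin{lemma}\label{lemma-filtration}
Let $\lambda,\lambda'$ be nonzero dominant weights, $U=U_\lambda$ and $U'=U_{\lambda'}$. Let $A,B$ be modules with $A=A_{\le a}$ and $B=B_{\le b}$, and let $\cI=(A\otimes U\otimes U'\otimes B)^G$. If
$$x+y>a+b+2\langle\lambda,\lambda'^*\rangle,$$
then $\cI=\cI_{A\otimes U}(x)+\cI_{A\otimes U'}(y)$.
\end{lemma}

\begin{proof}
We use induction on $c(\lambda)+c(\lambda')$.

\emph{The base case.} Let $U=\wedge^d$ and $U'=\wedge^{d'}$. All the spaces involved are additive in $A$ and $B$, so we may take $A=V_\mu$ and $B=V_\nu^*$. Then $\cI$ is identified with the space of highest weight vectors of weight $\nu$ in $V_\mu\otimes U\otimes U'$.

Let $\mathcal S$ be the set of pairs $(u,u')$ of weights of $U$ and $U'$ with $\mu+u+u'=\nu$. If it is empty, then $\cI=0$. For $(u,u')\in\mathcal S$,
\begin{equation}\label{eq-parallelogram}
|\mu+u|^2+|\mu+u'|^2=|\mu|^2+|\nu|^2-2\langle u,u'\rangle=:\kappa.
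\end{equation}
The number $\kappa$ does not depend on the pair, because $|u|$, $|u'|$ and $|u+u'|$ do not. By rearrangement, $-\langle u,u'\rangle\le\langle\omega_d,\omega_{d'}^*\rangle$, so $\kappa<x+y$. Choose $y_0<\kappa-x$ so close to $\kappa-x$ that every pair in $\mathcal S$ satisfies exactly one of the conditions
\begin{equation}\label{eq-dichotomy}
|\mu+u|^2\le x,\qquad|\mu+u'|^2\le y_0.
\end{equation}
Since $y_0<y$, it suffices to prove that $\cI=\cI_{A\otimes U}(x)\oplus\cI_{A\otimes U'}(y_0)$.

We first count dimensions. Divide $\{1,\ldots,t\}$ into the maximal intervals on which both $\mu$ and $\nu$ are constant. The permutations preserving each interval act on $\mathcal S$ and preserve $|\mu+u|$ and $|\mu+u'|$. For $(u,u')\in\mathcal S$, the weight $\mu+u=\nu-u'$ is dominant if and only if $u$ is non-increasing on each interval. Indeed, between two intervals either $\mu$ or $\nu$ drops by at least $1$, while any two coordinates of $u$, or of $u'$, differ by at most $1$. Hence each orbit contains exactly one pair with $\mu+u$ dominant. Likewise it contains exactly one pair with $\mu+u'$ dominant.

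By Pieri's rule, $\dim\cI$ is therefore the number of orbits. Moreover, $\dim\cI_{A\otimes U}(x)$ and $\dim\cI_{A\otimes U'}(y_0)$ are the numbers of orbits satisfying the first and the second condition in (\ref{eq-dichotomy}). So these two dimensions add up to $\dim\cI$.

Now suppose that a nonzero highest weight vector $w$ lies in both subspaces. Expand it in weight bases of $U$ and $U'$ as
$$w=\sum_{u,u'}w_{u,u'}\otimes e_u\otimes e_{u'},\qquad w_{u,u'}\in V_\mu.$$
Among the pairs with $w_{u,u'}\ne0$, choose one with $u+u'$ minimal in the dominance order. The raising operators annihilate $w$. Comparing coefficients of $e_u\otimes e_{u'}$ shows that they annihilate $w_{u,u'}$. So $w_{u,u'}$ has weight $\mu$, and $(u,u')\in\mathcal S$. The coefficient of $e_{u'}$ in $w$ is a nonzero vector of weight $\mu+u$ in $(V_\mu\otimes U)_{\le x}$, whence $|\mu+u|^2\le x$. In the same way $|\mu+u'|^2\le y_0$. This contradicts (\ref{eq-parallelogram}) and completes the base case.

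\emph{The inductive step.} The statement is symmetric in $U$ and $U'$. We may thus assume that $\lambda=\lambda^{(1)}+\lambda^{(2)}$ with both terms dominant and nonzero, so that $U=U_1\otimes U_2$ with $U_i=U_{\lambda^{(i)}}$. Put $\kappa_i=2\langle\lambda^{(i)},\lambda'^*\rangle$ and
$$\delta=\tfrac13(x+y-a-b-\kappa_1-\kappa_2)>0.$$
Given $z\in\R$, let $z'=z+b+\kappa_2-x+\delta$. Then
$$x+z'>z+b+\kappa_2\qquad\text{and}\qquad(z-\delta)+y>a+z'+\kappa_1.$$
The inductive hypothesis for the four modules $(A\otimes U_1)_{\le z},U_2,U',B$, together with (\ref{eq-complement}), gives
$$\cI_{A\otimes U_1}(z)\subseteq\cI_{A\otimes U}(x)+\cI_{A\otimes U_1\otimes U'}(z')=\cI_{A\otimes U}(x)+\cI_{U_2\otimes B}(z').$$
The inductive hypothesis for $A,U_1,U',(U_2\otimes B)_{\le z'}$ gives
$$\cI_{U_2\otimes B}(z')\subseteq\cI_{A\otimes U_1}(z-\delta)+\cI_{A\otimes U'}(y).$$
Hence, for every $z$,
$$\cI_{A\otimes U_1}(z)\subseteq\cI_{A\otimes U}(x)+\cI_{A\otimes U'}(y)+\cI_{A\otimes U_1}(z-\delta).$$
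The left side is $\cI$ for large $z$ and is zero for $z<0$. Iterating the inclusion proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{main-1}}

We may assume that $\theta>0$. Let $\mathcal H(z)=-z\log z-(1-z)\log(1-z)$, and define $\xi\in\R^t$ by
$$\xi_i=t\left(\mathcal H\left(\tfrac it\right)-\mathcal H\left(\tfrac{i-1}t\right)\right).$$
The coordinates of $\xi$ are non-increasing, sum to zero, and have absolute value at most $1+\log t$. They are the averages of $\mathcal H'\in L^2(0,1)$ over consecutive intervals of length $1/t$. Hence $|\xi|^2=\Theta(t)$ as $t\to\infty$.

We have $\langle\omega_d,\xi\rangle=t\mathcal H(d/t)$, and $\binom td$ lies between $e^{t\mathcal H(d/t)}/(t+1)$ and $e^{t\mathcal H(d/t)}$. So every dominant weight $\nu$ satisfies
\begin{equation}\label{eq-dimension}
\langle\nu,\xi\rangle-c(\nu)\log(t+1)\le\log\dim U_\nu\le\langle\nu,\xi\rangle,
\qquad\dim V_\nu\le e^{|\nu||\xi|}.
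\end{equation}

We choose a weight almost parallel to $\xi$, so that the Cauchy--Schwarz step in (\ref{eq-dimension}) loses little. Let $\lambda$ be the dominant weight represented by $(\lfloor t^{1/4}\xi_i\rfloor)_{i\le t}$. Then $|\lambda-t^{1/4}\xi|\le\sqrt t$ and $c(\lambda)=O(t^{1/4}\log t)$. Put
$$V=U_\lambda,\qquad W=V\otimes V\cong U_{2\lambda},\qquad n_0=\dim V.$$
By (\ref{eq-dimension}), both $\log n_0$ and $|\lambda||\xi|$ equal $t^{1/4}|\xi|^2+O(t)$. Thus
\begin{equation}\label{eq-tight}
\log n_0=\Theta(t^{5/4}),\qquad|\lambda||\xi|=(1+o(1))\log n_0.
\end{equation}

Each of $W\otimes V$ and $W\otimes V^*$ is a product of $f=3c(\lambda)$ exterior powers. By Pieri's rule, its irreducible summands, counted with multiplicity, are indexed by distinct sequences of $f$ dominant weights, each with $c(\nu)\le f$. There are at most $t^f$ such weights. So the number of summands is at most
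$$Q:=t^{f^2}=\exp\left(O(t^{1/2}\log^3t)\right)=n_0^{o(1)}.$$
By (\ref{eq-dimension}), for $x\ge0$ we obtain
\begin{equation}\label{eq-low}
\dim(W\otimes V)_{\le x}\le Qe^{|\xi|\sqrt x},\qquad\dim(W\otimes V^*)_{\le x}\le Qe^{|\xi|\sqrt x}.
\end{equation}
Both spaces are zero for $x<0$.

Choose bases of $V$ and $W$. Identify a tensor in $W\otimes V\otimes V^*\otimes W^*$ with the array $R$ for which $(R_{ij})_{aa'}$ is the $(a,i,j,a')$ coordinate of the tensor. The array $\Delta$ corresponds to the product of the identity tensors of $V$ and $W$, so it is invariant. An element of $\cI_{W\otimes V}(x)$, viewed as a matrix with rows $(a,i)$, has rank at most $\dim(W\otimes V)_{\le x}$. It therefore has a direct factorization of that width. Similarly, using rows $(a,j)$, an element of $\cI_{W\otimes V^*}(y)$ has a crossed factorization of width $\dim(W\otimes V^*)_{\le y}$.

Apply Lemma \ref{lemma-filtration} with $A=W$, $B=W^*$, $U=V$, $U'=V^*$ and $a=b=4|\lambda|^2$. Its hypothesis becomes $x+y>10|\lambda|^2$. Put $L=\lfloor10|\lambda|^2\rfloor+3$. For each $0\le l\le L$ we obtain an array $P^l$ with
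$$P^l\in\cI_{W\otimes V}(l-1),\qquad\Delta-P^l\in\cI_{W\otimes V^*}(L-l-1).$$
In particular $P^0=0$ and $P^L=\Delta$. By (\ref{eq-low}), for $1\le l\le L$ the corresponding widths satisfy
$$(\rho_{l-1}+\rho_l)(\rho'_{l-1}+\rho'_l)\le4Q^2e^{|\xi|\left(\sqrt{l-1}+\sqrt{L-l}\right)}\le\rho^2,
\qquad\rho:=2Qe^{|\xi|\sqrt{L/2}}.$$
Since $L$ is polynomial in $t$, (\ref{eq-tight}) gives
$$r_0:=L\rho=n_0^{\sqrt5+o(1)}.$$

Because $\sqrt5\,\theta<\frac52$, we can fix $t$ so large that $r_0^\theta<n_0^{5/2}$. The finitely many factorizations above now have a height depending only on $\theta$. By Lemma \ref{lemma-telescope}, there is $b_0=b_0(\theta)$ such that for every $\ell\ge1$ there is an $(n,k,r)$-identity of height $b_0^\ell$ with
$$n=n_0^\ell,\qquad k=n_0^{2\ell},\qquad r\le r_0^\ell.$$

For large $m$, take the largest $\ell$ with $r_0^\ell\le m/(\log m)^3$. Then $\ell=\Theta(\log m)$ and $r_0^\ell=m^{1-o(1)}$. It follows that $k\sqrt n=n_0^{5\ell/2}\ge m^\theta$ for large $m$. Theorem \ref{transfer} applies with $p=1$ and $u=\lceil\log m\rceil$, and gives a matrix $M$ with $\E(M)=I$ and
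$$\Pb\left(\sigma_m(M)\le m^{-\theta}\right)\ge1-\frac1m.$$
Since $b_0^\ell$ and $n$ are both $m^{O_\theta(1)}$, so is $\E(\sigma_1(M))$. This proves Theorem \ref{main-1}.

\section{Proof of Theorem \ref{main-3}}

We begin with a bound, independent of the dimension, on the Gaussian measure of a neighborhood of a complex hypersurface.

\begin{lemma}\label{lemma-tube}
There is an absolute constant $c_{4.1}$ with the following property. Let $f$ be a nonzero polynomial of degree at most $m$ on $\C^n$, and let $g$ be a standard Gaussian vector in $\R^n$. For every $\eta>0$, the probability that $f$ has a zero in $\C^n$ within distance $\eta$ of $g$ is at most $c_{4.1}m\eta$.
\end{lemma}

\begin{proof}
The logarithm of the modulus of a nonzero polynomial is integrable against a nondegenerate Gaussian measure, so the expectations below are finite. Let $g',g''$ be independent copies of $g$, and put $w=g'+ig''$. For $x\in\R^n$ with $f(x)\ne0$, define
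$$\Phi(x)=\E\log|f(x+\eta w)|-\log|f(x)|.$$

Given a unit vector $v\in\C^n$, decompose $w=\zeta v+w^\perp$ orthogonally. The two terms are independent, and the law of each is invariant under multiplication by complex numbers of modulus one. The law of $\zeta$ does not depend on $v$. Averaging over the phase of $w^\perp$ by subharmonicity, and then applying Jensen's formula, gives
$$\Phi(x)\ge\E\log|f(x+\eta\zeta v)|-\log|f(x)|=\sum_z\E\log^+\frac{\eta|\zeta|}{|z|},$$
where $z$ ranges over the zeros of $z\mapsto f(x+zv)$ with multiplicity. Thus $\Phi\ge0$. If $f$ has a zero within distance $\eta$ of $x$, a suitable choice of $v$ gives $\Phi(x)\ge\E\log^+|\zeta|>0$.

By Markov's inequality it remains to prove $\E\Phi(g)\le m\eta$. Let $\sinh\tau=\eta$, and put $\gamma(\phi)=g\cos\phi+g'\sin\phi$ for $\phi\in\C$. For real $\phi$, the vectors $\gamma(\phi)$ and $\gamma'(\phi)$ are independent standard Gaussian vectors. Hence
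$$\gamma(\phi+i\tau)=\sqrt{1+\eta^2}\,\gamma(\phi)+i\eta\,\gamma'(\phi)$$
has the same law as $g+\eta w$.

We can write $f(\gamma(\phi))=e^{-im\phi}F(e^{i\phi})$, where $F$ is a polynomial depending on $g$ and $g'$. The mean of $\log|F|$ over a circle centered at $0$ is non-decreasing in the radius. Therefore
$$\frac1{2\pi}\int_0^{2\pi}\log|f(\gamma(\phi+i\tau))|\,d\phi\le m\tau+\frac1{2\pi}\int_0^{2\pi}\log|f(\gamma(\phi))|\,d\phi.$$
Taking expectations yields $\E\Phi(g)\le m\tau\le m\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-3}]
Write $M=M(g)$, where $M(z)=M_0+\sum_{i=1}^nz_iM_i$, the $M_i$ are deterministic of type $T$, and $g$ is a standard Gaussian vector. The hypothesis reads
$$\sum_{i=1}^n|x^*M_iy|^2\ge\alpha^2\quad\text{for all }(x,y)\in S_{m,T}.$$
By \cite[Theorem 2.1]{Nie}, a real affine space of matrices of type $T$ contains an invertible matrix if none of the forms $N\mapsto x^*Ny$ with $(x,y)\in S_{m,T}$ vanishes identically on it. Hence $f(z)=\det M(z)$ is a nonzero polynomial.

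Fix $g$. As in Ekeland's variational principle \cite{Ekeland}, let $z$ minimize
$$\sigma_m(M(z))+\frac\alpha2|z-g|$$
over $\C^n$ if $T$ is the complex type, and over $\R^n$ otherwise. We claim that $\sigma:=\sigma_m(M(z))$ is zero.

Suppose not. Choose unit vectors with $M(z)y=\sigma x$ and $M(z)^*x=\sigma y$. We may take them real for the real types, and with $x=\pm y$ for the real symmetric and self-adjoint types. The vector $d=(x^*M_iy)_{i\le n}$ has norm at least $\alpha$, and it is real unless $T$ is the complex type. Put $v=-\bar d/|d|$. As $\tau\downarrow0$,
$$\frac1{\sigma_m(M(z+\tau v))}\ge\left|y^*M(z+\tau v)^{-1}x\right|=\frac1\sigma+\frac{\tau|d|}{\sigma^2}+O(\tau^2).$$
So $\sigma_m(M(z+\tau v))\le\sigma-\alpha\tau+O(\tau^2)$, which contradicts the choice of $z$.

Thus $f(z)=0$, and comparison with the point $g$ gives $|z-g|\le2\sigma_m(M(g))/\alpha$. Lemma \ref{lemma-tube} with $\eta=2\varepsilon/m$ proves the theorem with $c_{1.4}=2c_{4.1}$.
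\end{proof}

\begin{thebibliography}{99}

\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, Matrix regularizing effects of Gaussian perturbations, \emph{Commun. Contemp. Math.} 19 (2017). arXiv:1509.01799.

\bibitem{Akhmejanov} T. Akhmejanov, Growth diagrams and minuscule polygon configurations in the affine Grassmannian, arXiv:1706.03157.

\bibitem{CGK} J.-M. Combes, F. Germinet and A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, \emph{J. Stat. Phys.} 135 (2009). arXiv:0804.3202.

\bibitem{Edelman} A. Edelman, Eigenvalues and condition numbers of random matrices, \emph{SIAM J. Matrix Anal. Appl.} 9 (1988).

\bibitem{Ekeland} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974).

\bibitem{FKK} B. Fontaine, J. Kamnitzer and G. Kuperberg, Buildings, spiders, and geometric Satake, \emph{Compos. Math.} 149 (2013). arXiv:1103.3519.

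\bibitem{FH} W. Fulton and J. Harris, \emph{Representation Theory: A First Course}, Springer, 1991.

\bibitem{Hrubes} P. Hrube\v s, A subquadratic upper bound on sum-of-squares composition formulas, \emph{CCC 2024}, LIPIcs 300, 12:1--12:11.

\bibitem{HWY} P. Hrube\v s, A. Wigderson and A. Yehudayoff, Non-commutative circuits and the sum-of-squares problem, \emph{J. Amer. Math. Soc.} 24 (2011), 871--898.

\bibitem{Kane} D. M. Kane, The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions, \emph{Comput. Complexity} 20 (2011).

\bibitem{vL} M. A. A. van Leeuwen, An analogue of jeu de taquin for Littelmann's crystal paths, \emph{S\'em. Lothar. Combin.} 41 (1998).

\bibitem{Minami} N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, \emph{Comm. Math. Phys.} 177 (1996).

\bibitem{Nie} Z. Nie, Matrix anti-concentration inequalities with applications, \emph{STOC 2022}. arXiv:2111.05553.

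\bibitem{SST} A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, \emph{SIAM J. Matrix Anal. Appl.} 28 (2006).

\bibitem{Tropp} J. A. Tropp, An introduction to matrix concentration inequalities, \emph{Found. Trends Mach. Learn.} 8 (2015). arXiv:1501.01571.

\bibitem{Ring} \emph{A refutation of \#ETH via ring CSPs, and its algorithmic consequences}, preprint, 2026. arXiv:2612.34699.

\end{thebibliography}

\end{document}
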